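\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{pf}[1]{\par\medskip\noindent\emph{Proof of #1}: }{\hfill$\Box$\par\medskip}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\LH}[1]{L^{(#1)}_{\mathrm{Huff}}}
\newcommand{\Ld}{L_{k\text{-}\mathrm{dec}}}

\begin{document}

\title{Huffman Coding with $2^{k-1}$ Code Tables and Backward Decoding Is Never Worse than $k$-bit Delay Decodable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
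For an independent and identically distributed (i.i.d.) source on a finite alphabet, no binary $1$-bit delay decodable code with finitely many code tables is shorter on average than a Huffman code. We extend this theorem to every decoding delay. Apply Huffman's algorithm to the product of the source distribution and a probability vector of length $m$, stop when $m$ trees remain, and choose the vector so that the root weights reproduce it. The forest is a lossless code with $m$ code tables, which is decoded backward. We prove that for $m=2^{k-1}$ its average codeword length is at most that of every $k$-bit delay decodable code, and that no smaller number of tables suffices for all sources. The resulting lower bound is asymptotically tight for long blocks of a non-uniform source. In the opposite direction, for every $k$ there is a source on which two tables beat all $k$-bit delay decodable codes. The rate of the new code is also at most that of every arithmetic code with $m$ range values and of every standard tANS code with $m$ states. Its redundancy is below $1/m$, which is the best worst-case guarantee for $m$ tables. For rational probabilities, it can be constructed in time polynomial in $m$, the input length, and the reciprocal of the smallest probability.
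\end{abstract}

\section{Introduction}

An i.i.d.\ source emits symbols from a finite alphabet $\cS$ of size $\sigma\ge2$ with positive probabilities $\mu(s)$, and an encoder converts them one at a time into sequences over $\cC=\{0,1\}$. If the encoder has one code table, then a Huffman code \cite{Huffman} minimizes the average codeword length, however long the decoder may wait \cite{McMillan}. If it switches among several tables and the decoder may read $k$ bits beyond each codeword, then shorter codes can exist. AIFV codes \cite{YTH} do this with two tables and $k=2$. Larger delays are used in \cite{Hu,SKM,Sugiura}.

For example, let $\cS=\{\mathrm{a},\mathrm{b},\mathrm{c},\mathrm{d}\}$ and $\mu=(0.1,0.2,0.3,0.4)$, as in \cite{HI1}. The entropy is $1.8464\ldots$, a Huffman code has average length $1.9$, and the AIFV code shown in \cite{HI1} has average length $28/15=1.8666\ldots$.

The number $28/15$ can also be obtained from Huffman's algorithm. Take $\bp=(p_0,p_1)=(7/12,5/12)$. In units of $1/120$, the eight products $\mu(s)p_i$ are $5,7,10,14,15,20,21,28$. Merging the two smallest weights six times creates
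\[
12,\quad22,\quad29,\quad41,\quad50,\quad70 .
\]
Two trees remain, and their weights $(70/120,50/120)$ are equal to $\bp$. The six merged weights add up to $224/120=28/15$.

This forest is itself a code, shown in Table~\ref{tab:ex}. When table $i$ receives the symbol $s$, it outputs the path $f_i(s)$ from the leaf $(s,i)$ up to its root. The number $\tau_i(s)$ of that root is the next table. Starting from table $0$, the sequence $\mathrm{adb}$ becomes $110\,01\,00$ and ends in table $0$. A decoder that is told the final table reads from the right and walks down the trees. It finds $(\mathrm{b},0)$, $(\mathrm{d},1)$ and $(\mathrm{a},0)$ in turn.

\begin{table}[ht]
\caption{A Huffman code-tuple with two code tables.}
\label{tab:ex}
\centering
\begin{tabular}{crcrc}
\hline
$s$ & $f_0(s)$ & $\tau_0(s)$ & $f_1(s)$ & $\tau_1(s)$\\
\hline\hline
a & 110 & 1 & 010 & 1\\
b & 00 & 0 & 00 & 1\\
c & 11 & 0 & 10 & 0\\
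d & 1 & 1 & 01 & 0\\
\hline
\end{tabular}
\end{table}

Hashimoto and Iwata proved that Huffman codes are optimal among $1$-bit delay decodable codes \cite{HI1}, and later that AIFV codes are optimal among $2$-bit delay decodable codes \cite{HI2}. For general $k$, they showed that $2^{2^k}$ tables suffice for optimality \cite{HI3} and reduced this number by symmetry \cite{HI4}. Sugiura et al.\ \cite{Sugiura} construct codes for general $k$ by iterated integer programming. To our knowledge, no counterpart of the theorem of \cite{HI1} has been given for $k\ge3$.

Codes that are encoded and decoded in opposite directions have been studied separately. They include Duda's tabled asymmetric numeral systems (tANS) \cite{Duda} and the more general asymmetric encoding-decoding schemes (AEDS) of Yamamoto and Iwata \cite{YI}. The latter paper gives AEDS that beat Huffman codes on certain sources, and shows that the optimal redundancy with $m$ states decreases as $O(1/m)$. It also observes that, once the transitions are fixed, the prefix code of each state can be replaced by a Huffman code \cite[Remark~2]{YI}. The idea of redesigning a table from its own state distribution appears for tANS in \cite{DY}. In the forest above, Huffman's algorithm chooses the transitions as well as the codewords.

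In this paper, we show that such a forest, which we call a \emph{Huffman code-tuple}, exists for every source and every number $m$ of tables. We write $\LH{m}$ for its average codeword length. Our main result, Theorem~\ref{thm:main}, is that
\[
L(F)\ \ge\ \LH{2^{k-1}}
\]
for every $k\ge1$ and every $k$-bit delay decodable code $F$ with finitely many tables. As in \cite{HI1}, $F$ is assumed regular and extendable, and the case $k=1$ is the theorem of that paper. We also prove the following.
\begin{enumerate}[(i)]
\item With fewer than $2^{k-1}$ tables, lossless codes cannot match $k$ bits of delay on all sources. The worst-case redundancy of the best lossless code with $m$ tables is exactly $1/m$ (Theorem~\ref{thm:red}). This value was conjectured in \cite{Hu} for the narrower class of AIFV-$m$ codes, which we do not treat.
\item No arithmetic code with $m$ range values, and no tANS code with $m$ states numbered in the standard increasing order, has a rate below $\LH{m}$ (Theorem~\ref{thm:ac}).
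\item For rational $\mu$, a Huffman code-tuple can be computed exactly in time polynomial in $m$, the input length and $1/\min_s\mu(s)$ (Theorem~\ref{thm:alg}).
\item The lower bound is nearly attained by $k$-bit delay decodable codes when the symbol probabilities are spread over many scales (Theorem~\ref{thm:tight}). On the other hand, no fixed delay matches two tables on all sources (Theorem~\ref{thm:sep}).
\end{enumerate}
A Huffman code-tuple is in general not $k$-bit delay decodable. Thus it is a bound on that class, and a replacement for it whenever the data can be processed in reverse order, as with tANS.

\section{Preliminaries}

We write $[m]=\{0,\ldots,m-1\}$. The set of finite sequences over $\mathcal{A}$ is $\mathcal{A}^*$, the empty sequence is $\lambda$, and $\bx\preceq\bx'$ means that $\bx$ is a prefix of $\bx'$. The base of $\log$ is $2$, and $H$ denotes entropy. A random source sequence of length $n$ is denoted by $X^n$.

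For $\bb\in\cC^*$, let $I(\bb)\subseteq[0,1)$ be the half-open dyadic interval of length $2^{-|\bb|}$ with left end $0.\bb$. For $A\subseteq[0,1)$, let $\bb A$ be the image of $A$ under the increasing affine map from $[0,1)$ onto $I(\bb)$. Definitions~\ref{def:tuple} and \ref{def:dec} are taken from \cite{HI1}.

\subsection{Code-Tuple and Its Average Codeword Length}

\begin{definition}\label{def:tuple}
A \emph{code-tuple} $F$ with $m$ tables consists of maps $f_i:\cS\to\cC^*$ and $\tau_i:\cS\to[m]$ for $i\in[m]$. They are extended to $\cS^*$ by $f_i^*(\lambda)=\lambda$, $\tau_i^*(\lambda)=i$ and
\[
f_i^*(s\bx)=f_i(s)f^*_{\tau_i(s)}(\bx),\qquad\tau_i^*(s\bx)=\tau^*_{\tau_i(s)}(\bx).
\]
We call $F$ \emph{extendable} if every $f_i^*$ takes a non-empty value. Put
\[
Q_{i,j}(F)=\sum_{s:\,\tau_i(s)=j}\mu(s),\qquad L_i(F)=\sum_s\mu(s)|f_i(s)|.
\]
We call $F$ \emph{regular} if $Q(F)$ has exactly one stationary distribution $(\pi_i(F))_i$. Its \emph{average codeword length} is then $L(F)=\sum_i\pi_i(F)L_i(F)$.
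\end{definition}

A non-empty set of tables is \emph{closed} if no transition leaves it. Keeping only the tables of a closed set gives a \emph{restriction} of $F$. Extendability and all the decodability properties below pass to restrictions.

\begin{lemma}\label{lem:restrict}
If $\bp$ is a stationary probability vector of $Q(F)$, then some restriction $F'$ of $F$ is regular and satisfies $L(F')\le\sum_ip_iL_i(F)$.
\end{lemma}
\begin{pf}{Lemma \ref{lem:restrict}}
The restrictions to minimal closed sets are regular, and $\bp$ is a convex combination of their stationary distributions. Choose the one with the least average codeword length.
\end{pf}

\subsection{$k$-bit Delay Decodable Code-Tuple}

Throughout the paper, $k\ge1$ is an integer.

\begin{definition}\label{def:dec}
Fix a table $i$ and a pair $(\bx,\bc)\in\cS^*\times\cC^k$, and consider the sequences $\bx'$ with $f_i^*(\bx)\bc\preceq f_i^*(\bx')$. The pair is \emph{positive} if all of them have the prefix $\bx$, and \emph{negative} if none of them does. We call $F$ \emph{$k$-bit delay decodable} if, for every $i$, every pair is positive or negative.
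\end{definition}

Let $\Ld$ be the infimum of $L(F)$ over all regular, extendable, $k$-bit delay decodable code-tuples. The next two lemmas express decodability by intervals. Representations of this kind are used in \cite{Shayevitz,SKM,Sugiura}; we prove the forms that we need.

\begin{lemma}\label{lem:kraft}
Let $F$ be extendable and $k$-bit delay decodable. Let $P_i$ be the set of $\bc\in\cC^k$ that are prefixes of some $f_i^*(\bx)$. Put $n_i=|P_i|$ and $U_i=\bigcup_{\bc\in P_i}I(\bc)$. Then $1\le n_i\le2^k$, and the sets $f_i(s)U_{\tau_i(s)}$, $s\in\cS$, are disjoint subsets of $U_i$. In particular,
\begin{equation}\label{eq:kraft}
\sum_s2^{-|f_i(s)|}\,n_{\tau_i(s)}\le n_i .
\end{equation}
\end{lemma}
\begin{pf}{Lemma \ref{lem:kraft}}
Extendability gives arbitrarily long outputs from each table, so $n_i\ge1$. If $\bc\in P_{\tau_i(s)}$, then $f_i(s)\bc\preceq f_i^*(s\bx)$ for some $\bx$. Hence the first $k$ bits of $f_i(s)\bc$ belong to $P_i$, which proves the inclusion. It also shows that $(s,\bc)$ is not negative.

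Suppose that the sets of two symbols $s\ne s'$ meet. After exchanging $s$ and $s'$ if necessary, $f_i(s)\bc\preceq f_i(s')\bc'$ for some $\bc\in P_{\tau_i(s)}$ and $\bc'\in P_{\tau_i(s')}$. Then $f_i(s)\bc\preceq f_i^*(s'\bx')$ for some $\bx'$, so $(s,\bc)$ is not positive either. This is a contradiction. Comparing Lebesgue measures gives (\ref{eq:kraft}).
\end{pf}

\begin{lemma}\label{lem:interval}
Let $F$ be a code-tuple, and let $J_i=[0,n_i2^{-k})$ with integers $1\le n_i\le2^k$. Suppose that, for each $i$, the sets $f_i(s)J_{\tau_i(s)}$, $s\in\cS$, are disjoint subsets of $J_i$. Then $F$ is extendable and $k$-bit delay decodable.
\end{lemma}
\begin{pf}{Lemma \ref{lem:interval}}
Fix $i$ and put $J(\bx)=f_i^*(\bx)J_{\tau_i^*(\bx)}$. By induction, $J(\bx')\subseteq J(\bx)$ if $\bx\preceq\bx'$, and the two sets are disjoint if neither sequence is a prefix of the other. If $f_i^*(\bx)=\lambda$, then $0\in J(\bx)$. This holds for at most one single symbol $\bx$, so $F$ is extendable.

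Let $(\bx,\bc)$ be a pair that is not negative, and put $I=I(f_i^*(\bx)\bc)$. Some extension $\bx'$ of $\bx$ has $J(\bx')\subseteq I$, so $I$ meets $J(\bx)$. Since $J(\bx)$ is a union of dyadic intervals of the same length as $I$, we get $I\subseteq J(\bx)$. Now let $f_i^*(\bx)\bc\preceq f_i^*(\bx'')$. Then $J(\bx'')\subseteq I\subseteq J(\bx)$, so one of $\bx,\bx''$ is a prefix of the other. Since $\bx''$ has the longer output, $\bx\preceq\bx''$. Thus the pair is positive.
\end{pf}

\subsection{Backward Decodable Code-Tuple}

\begin{definition}\label{def:back}
We call $F$ \emph{lossless} if $\bx\mapsto(f_i^*(\bx),\tau_i^*(\bx))$ is injective on $\cS^n$ for all $i$ and $n$. We call $F$ \emph{backward decodable} if $f_i(s)$ is not a suffix of $f_{i'}(s')$ whenever $(s,i)\ne(s',i')$ and $\tau_i(s)=\tau_{i'}(s')$.
\end{definition}

The first notion is the usual information losslessness of a finite-state encoder \cite{ZL}. The second is the AEDS of \cite{YI} with time reversed.

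A backward decodable code-tuple is lossless. Indeed, the final table and the end of the output determine the last symbol, its codeword and the previous table, and this step can be repeated. Sending the final table costs $\lceil\log m\rceil$ bits for the whole sequence. Equivalently, the encoder may process the source in reverse order, and the decoder then recovers it in its original order without looking ahead.

\section{Huffman Code-Tuples Dominate $k$-bit Delay Decodable Codes}

The goal of this section is the following theorem. The quantity $\LH{m}$ is defined in Definition~\ref{def:huff}.

\begin{theorem}\label{thm:main}
Let $m\ge2^{k-1}$. Every regular, extendable, $k$-bit delay decodable code-tuple $F$ satisfies
\[
L(F)\ge\LH{m}.
\]
Moreover, some regular, backward decodable code-tuple $F'$ with at most $m$ tables satisfies $L(F')\le\LH{m}$.
\end{theorem}

The proof in \cite{HI1} moves whole bits between consecutive codewords, which does not change the average length. We move fractions of a bit by attaching a real potential to each table. Real costs on tables are also used in iterative constructions of AIFV codes \cite{YTH,Sugiura}. Here the potential depends only on the integer $n_i$ of Lemma~\ref{lem:kraft}, and it comes from the stationary distribution of a different code. There are three steps.
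\begin{enumerate}
\item Subsection~\ref{sub:huff} constructs the Huffman code-tuple.
\item Subsection~\ref{sub:pot} defines the potential and shows that a merge changes it only by a constant.
\item Subsection~\ref{sub:proof} combines this with (\ref{eq:kraft}).
\end{enumerate}

\subsection{Huffman Code-Tuple}\label{sub:huff}

Fix any integer $m\ge1$. Let $W$ be a list of more than $m$ positive weights. A \emph{merge} replaces two smallest weights $\alpha\le\beta$ by $\alpha+\beta$. Perform merges until $m$ weights remain, and denote the merged pairs by $(\alpha_1,\beta_1),\ldots,(\alpha_T,\beta_T)$. Let $\Phi(W)$ be the remaining list in non-increasing order, and put
\[
C(W)=\sum_{t=1}^T(\alpha_t+\beta_t).
\]
Neither $\Phi(W)$ nor $C(W)$ depends on how ties are broken. The merges build $m$ binary trees, and $C(W)$ is the weighted sum of the depths of their leaves. After the $t$-th merge all weights are at least $\beta_t$, so
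\begin{equation}\label{eq:order}
\alpha_1\le\beta_1\le\alpha_2\le\cdots\le\beta_T\le\min\Phi(W).
\end{equation}

Let $\Delta$ be the set of probability vectors $\bp=(p_0,\ldots,p_{m-1})$ with
\[
p_0\ge p_1\ge\cdots\ge p_{m-1}\ge p_0/2 .
\]
All entries of such a vector are at least $1/(2m)$. Let $\mu\otimes\bp$ be the list of the $\sigma m$ products $\mu(s)p_i$, and put $\Psi(\bp)=\Phi(\mu\otimes\bp)$.

\begin{lemma}\label{lem:fixed}
The map $\Psi$ is continuous, sends $\Delta$ into $\Delta$, and has a fixed point.
\end{lemma}
\begin{pf}{Lemma \ref{lem:fixed}}
Sorting a list and adding its last two entries are continuous operations, so $\Psi$ is continuous. Let $\bp\in\Delta$. If the heaviest root was created by a merge, then its weight is at most $2\beta_T\le2\min\Psi(\bp)$ by (\ref{eq:order}).

Otherwise it is a leaf, of weight at most $\mu_{\max}p_0$, where $\mu_{\max}=\max_s\mu(s)$. A merge deletes the smallest of at least $m+1$ weights and increases another one. Hence it does not decrease the $m$-th largest weight. Initially that weight is at least $\mu_{\max}p_{m-1}$, so $\min\Psi(\bp)\ge\mu_{\max}p_0/2$.

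In both cases $\Psi(\bp)\in\Delta$. Since $\Delta$ is compact and convex, Brouwer's theorem gives a fixed point.
\end{pf}

\begin{definition}\label{def:huff}
Let $\bp\in\Delta$ satisfy $\Psi(\bp)=\bp$. Build the forest of $\mu\otimes\bp$, and number its trees so that tree $j$ has weight $p_j$. Label the two edges below each internal node by $0$ and $1$. Let $\tau_i(s)$ be the number of the tree containing the leaf $(s,i)$, and let $f_i(s)$ be the sequence of labels from that leaf up to the root. We call the result a \emph{Huffman code-tuple} with $m$ tables, and put
\[
\LH{m}=C(\mu\otimes\bp).
\]
\end{definition}

The fixed point need not be unique. We fix an arbitrary one, and all results hold for every choice. For $m=1$ we obtain a Huffman code with reversed codewords.

\begin{lemma}\label{lem:code}
There is a regular, backward decodable code-tuple $F'$ with at most $m$ tables such that $L(F')\le\LH{m}$.
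\end{lemma}
\begin{pf}{Lemma \ref{lem:code}}
Let $F$ be the Huffman code-tuple. Paths from a root to distinct leaves are not prefixes of one another, so $F$ is backward decodable. The weight of tree $j$ is $\sum_ip_iQ_{i,j}(F)$, so $\bp$ is stationary. Also $\sum_ip_iL_i(F)=C(\mu\otimes\bp)$. Apply Lemma~\ref{lem:restrict}.
\end{pf}

\subsection{A Merge Changes the Potential by a Constant}\label{sub:pot}

For a list $W=(W_1,\ldots,W_N)$ of positive weights with sum $1$ and a real $w>0$, define
\begin{equation}\label{eq:phi}
\varphi_W(w)=\max\Bigl\{\sum_aW_ae_a\ :\ e_1,\ldots,e_N\in\mathbb{Z},\ \sum_a2^{e_a}\le w\Bigr\}.
\end{equation}
The maximum exists, since the exponents are bounded above and the weights are positive. The function $\varphi_W$ is non-decreasing, and
\begin{equation}\label{eq:double}
\varphi_W(2w)=\varphi_W(w)+1 .
\end{equation}
We evaluate it on the set
\begin{equation}\label{eq:Lambda}
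\Lambda_m=\{n2^e\ :\ n\in\{m,\ldots,2m-1\},\ e\in\mathbb{Z}\},
\end{equation}
which contains all of $1,2,\ldots,2m$. For $m=2^{k-1}$, it consists of the positive numbers with at most $k$ significant binary digits.

\begin{lemma}\label{lem:merge}
Let $W$ have $N>m$ entries, and let $W'$ be obtained by merging its two smallest weights $\alpha\le\beta$. Then
\[
\varphi_W(w)=\varphi_{W'}(w)-(\alpha+\beta)\qquad\text{for all }w\in\Lambda_m .
\]
\end{lemma}
\begin{pf}{Lemma \ref{lem:merge}}
Take optimal exponents for $W'$. If the merged weight has exponent $e$, give the exponent $e-1$ to both $\alpha$ and $\beta$. This proves ``$\ge$''.

For the other inequality, we may assume by (\ref{eq:double}) that $w$ is an integer with $m\le w<2m$. Sort $W$ in non-increasing order. By rearrangement, there are optimal exponents with $e_1\ge\cdots\ge e_N$. We claim that $e_{N-1}=e_N$.

Suppose that $e_{N-1}>e_N$. If $e_N\ge0$, then $\sum_a2^{e_a}\ge2(N-1)+1>2m$, which is impossible. If $e_N<0$, then $w-\sum_{a<N}2^{e_a}$ is a positive integer multiple of $2^{e_N+1}$. Hence $e_N$ can be increased by $1$, which contradicts optimality. This proves the claim.

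Giving the merged weight the exponent $e_N+1$ now keeps $\sum_a2^{e_a}$ unchanged and increases the objective by $\alpha+\beta$. This proves ``$\le$''.
\end{pf}

The proof is Huffman's exchange argument. The additional point is that the same merges are optimal for all $w\in\Lambda_m$ simultaneously. From now on, we write $\varphi=\varphi_{\bp}$ for the fixed point $\bp$, and call $\varphi$ the \emph{potential}. Applying Lemma~\ref{lem:merge} to each merge from $\mu\otimes\bp$ to $\Psi(\bp)=\bp$ gives
\begin{equation}\label{eq:eigen}
\varphi_{\mu\otimes\bp}(w)=\varphi(w)-\LH{m}\qquad(w\in\Lambda_m).
\end{equation}

\begin{lemma}\label{lem:key}
Let $w\in\Lambda_m$, and let $w_s>0$, $s\in\cS$, satisfy $\sum_sw_s\le w$. Then
\[
\sum_s\mu(s)\varphi(w_s)\le\varphi(w)-\LH{m}.
\]
\end{lemma}
\begin{pf}{Lemma \ref{lem:key}}
For each $s$, choose exponents $(e_{s,i})_{i\in[m]}$ attaining $\varphi(w_s)$. Then $\sum_{s,i}2^{e_{s,i}}\le w$, so
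\[
\sum_s\mu(s)\varphi(w_s)=\sum_{s,i}\mu(s)p_ie_{s,i}\le\varphi_{\mu\otimes\bp}(w).
\]
Now use (\ref{eq:eigen}).
\end{pf}

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:proof}

\begin{pf}{Theorem \ref{thm:main}}
Let $n_i$ be as in Lemma~\ref{lem:kraft}. Since $1\le n_i\le2^k\le2m$, we have $n_i\in\Lambda_m$. By (\ref{eq:kraft}), Lemma~\ref{lem:key} applies with $w=n_i$ and $w_s=2^{-|f_i(s)|}n_{\tau_i(s)}$. Using (\ref{eq:double}), we obtain
\[
L_i(F)\ge\LH{m}+\sum_jQ_{i,j}(F)\varphi(n_j)-\varphi(n_i).
\]
Multiply by $\pi_i(F)$ and sum over $i$. The potentials cancel by stationarity, which leaves $L(F)\ge\LH{m}$. The second assertion is Lemma~\ref{lem:code}.
\end{pf}

\begin{example}
Let $\mu=(0.1,0.2,0.3,0.4)$. The six merges in the introduction show that no $2$-bit delay decodable code-tuple has average length below $28/15$. For $m=4$, the vector $\bp=(772,621,526,461)/2380$ is a fixed point. In units of $1/23800$, its merges create
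\[
987,\ 1393,\ 1909,\ 2294,\ 2776,\ 3122,\ 3707,\ 4013,\ 4610,\ 5260,\ 6210,\ 7720 .
\]
Hence $L_{3\text{-}\mathrm{dec}}\ge44001/23800=1.8487\ldots$, and four tables with backward decoding attain this value.
\end{example}

\section{Further Properties of Huffman Code-Tuples}

\subsection{Worst-Case Redundancy and the Necessary Number of Tables}

\begin{theorem}\label{thm:red}
\leavevmode
\begin{enumerate}[(i)]
\item For every source and every $m\ge1$, we have $H(\mu)\le\LH{m}<H(\mu)+1/m$.
\item Let $\mu=(1-\varepsilon,\varepsilon)$ with $0<\varepsilon<1$. Every regular lossless code-tuple $F$ with at most $m$ tables has $L(F)\ge(1-\varepsilon)^m/m$, whereas $\Ld\le2^{1-k}+k\varepsilon$.
\end{enumerate}
Consequently, among regular lossless code-tuples with at most $m$ tables, the supremum over all sources of the optimal redundancy $L(F)-H(\mu)$ is exactly $1/m$. Such code-tuples achieve $L(F)\le\Ld$ on every source if and only if $m\ge2^{k-1}$.
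\end{theorem}
\begin{pf}{Theorem \ref{thm:red}}
(Proof of (i)) We apply Gallager's telescoping argument \cite{Gallager} to the forest. Let $h$ be the binary entropy function. The $t$-th merge decreases the entropy of the list by $(\alpha_t+\beta_t)h(\alpha_t/(\alpha_t+\beta_t))$. The total decrease is $H(\mu\otimes\bp)-H(\bp)=H(\mu)$. Therefore
\[
\LH{m}-H(\mu)=\sum_t(\alpha_t+\beta_t)\Bigl(1-h\Bigl(\frac{\alpha_t}{\alpha_t+\beta_t}\Bigr)\Bigr)\ge0 .
\]
Since $h(x)\ge2x$ on $[0,1/2]$, this sum is at most $\sum_t(\beta_t-\alpha_t)$. By (\ref{eq:order}),
\[
\sum_t(\beta_t-\alpha_t)\le\beta_T-\alpha_1<p_{m-1}\le1/m .
\]

(Proof of (ii)) Let $\mu(\mathrm{a})=1-\varepsilon$ and $\mu(\mathrm{b})=\varepsilon$. Let $i$ belong to the unique minimal closed set of $F$, and suppose that $f_i^*(\mathrm{a}^m)=\lambda$. Some table repeats while $\mathrm{a}^m$ is encoded. Thus there are a table $j$ in that closed set and $d\ge1$ with $\tau_j^*(\mathrm{a}^d)=j$ and $f_j^*(\mathrm{a}^d)=\lambda$. By minimality of the closed set, some $\bx$ beginning with $\mathrm{b}$ has $\tau_j^*(\bx)=j$. From table $j$, the distinct sequences $\mathrm{a}^d\bx$ and $\bx\mathrm{a}^d$ have the same length, output and final table. This contradicts losslessness. Hence
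\[
mL(F)=\sum_i\pi_i(F)\,\mathbb{E}|f_i^*(X^m)|\ge(1-\varepsilon)^m .
\]

For the upper bound we use a run-length code of Golomb's type \cite{Golomb}. Put $M=2^{k-1}$, and index the tables by $n\in\{M+1,\ldots,2M\}$. In table $n$, encode $\mathrm{b}$ by the $k$-bit representation of $n-1$ and move to table $2M$. If $n>M+1$, encode $\mathrm{a}$ by $\lambda$ and move to table $n-1$. If $n=M+1$, encode $\mathrm{a}$ by $0$ and move to table $2M$.

In units of $2^{-k}$, the two symbols receive $[0,n-1)$ and $[n-1,n)$, so Lemma~\ref{lem:interval} applies. The code-tuple is regular, and its stationary probabilities satisfy $\pi_{n-1}=(1-\varepsilon)\pi_n$ for $n>M+1$. Thus $\pi_{M+1}\le1/M$, and its average length is at most $1/M+k\varepsilon$.

The two consequences follow from (i), Lemma~\ref{lem:code}, Theorem~\ref{thm:main}, and (ii) with $\varepsilon\to0$.
\end{pf}

\subsection{Comparison with Arithmetic Codes and tANS}

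A finite-precision arithmetic coder \cite{Rissanen} stores the width of its current interval in a register and doubles the register once for each code bit. We model this as follows. An \emph{arithmetic code with $m$ range values} consists of maps $R:\cS^*\to\{m,\ldots,2m-1\}$ and $B:\cS^*\to\{0,1,\ldots\}$ with $B(\lambda)=0$, such that $w(\bx)=R(\bx)2^{-B(\bx)}$ satisfies
\begin{equation}\label{eq:semi}
\sum_sw(\bx s)\le w(\bx)\qquad(\bx\in\cS^*).
\end{equation}
The number of bits spent on $\bx$ is $B(\bx)$. The subdivision may depend on the whole past, and carries may propagate arbitrarily far.

A \emph{standard tANS code with $m$ states} \cite{Duda} is given by a partition of $\{m,\ldots,2m-1\}$ into non-empty sets $Z_s$ of sizes $m_s$. To encode $s$ in state $z$, choose $l\ge0$ such that $y=\lfloor z/2^l\rfloor\in\{m_s,\ldots,2m_s-1\}$. Output the $l$ lowest bits of $z$, and move to the $(y-m_s+1)$-th smallest element of $Z_s$. Let $B(\bx)$ be the number of bits output when $\bx$ is encoded in reverse order from a fixed initial state. The sizes $m_s$ and the partition are arbitrary.

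\begin{theorem}\label{thm:ac}
For every arithmetic code with $m$ range values, and for every standard tANS code with $m$ states,
\[
\mathbb{E}B(X^n)\ge n\LH{m}-1\qquad(n\ge1).
\]
\end{theorem}
\begin{pf}{Theorem \ref{thm:ac}}
It suffices to find $w:\cS^*\to\Lambda_m$ satisfying (\ref{eq:semi}) and
\begin{equation}\label{eq:wB}
w(\bx)\ge2^{-B(\bx)-1}w(\lambda).
\end{equation}
Indeed, $n$ applications of Lemma~\ref{lem:key}, followed by (\ref{eq:wB}) and (\ref{eq:double}), then give
\[
n\LH{m}\le\varphi(w(\lambda))-\mathbb{E}\varphi(w(X^n))\le\mathbb{E}B(X^n)+1 .
\]
For an arithmetic code, its own $w$ has these properties.

For tANS, put $g_s(v)=m_s+|\{z\in Z_s:z<v\}|$ for integers $m\le v\le2m$. Then $g_s(v)\in\Lambda_m$, $\sum_sg_s(v)=v$ and $g_s(2m)=2g_s(m)$. Hence the rule $g_s(2v)=2g_s(v)$ extends $g_s$ to a non-decreasing map of $\Lambda_m$ into itself. Define $w(\lambda)=2m$ and $w(\bx s)=g_s(w(\bx))$. This satisfies (\ref{eq:semi}).

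If encoding $s$ takes state $z$ to $z'$ and outputs $l$ bits, then
\[
g_s(z'+1)=\lfloor z/2^l\rfloor+1\ge2^{-l}(z+1).
\]
Let $z_0,\ldots,z_n$ be the states visited while $x_n,\ldots,x_1$ are encoded. Start from $w(\lambda)\ge z_n+1$, and apply the last inequality to $x_1,\ldots,x_n$ in this order. By monotonicity, $w(\bx)\ge2^{-B(\bx)}(z_0+1)$, which implies (\ref{eq:wB}).
\end{pf}

\subsection{Construction}

Lemma~\ref{lem:fixed} is not constructive, but a fixed point can be found by repeated runs of Huffman's algorithm and one linear program. Put $\mu_{\min}=\min_s\mu(s)$. The next theorem is proved in Appendix~A.

\begin{theorem}\label{thm:alg}
If $\mu$ is rational, then an exact fixed point of $\Psi$ and its Huffman code-tuple can be computed in time polynomial in $m$, $1/\mu_{\min}$ and the bit length of $\mu$.
\end{theorem}

In particular, if $\mu$ is given by integer counts with total $N$, then the time is polynomial in $m$ and $N$.

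\section{How Close $k$-bit Delay Decodable Codes Come to the Bound}

\subsection{Sources with Probabilities on Many Scales}

Let $q$ be the largest total probability of symbols whose probabilities lie within a factor of two:
\begin{equation}\label{eq:q}
q=\max_{a>0}\sum_{s:\ a\le\mu(s)<2a}\mu(s).
\end{equation}

\begin{theorem}\label{thm:tight}
For every source and $m=2^{k-1}$,
\[
\LH{m}\le\Ld\le\LH{m}+9q .
\]
The upper bound is achieved by a $k$-bit delay decodable code-tuple with at most $m$ tables.
\end{theorem}

If the symbols are blocks of length $n$ from a fixed non-uniform i.i.d.\ source, then $q\to0$ as $n\to\infty$, by the central limit theorem for the logarithm of the block probability. Thus the gap in Theorem~\ref{thm:main} tends to zero per block, uniformly in $k$.

For the proof, define for $w,\theta>0$
\[
G(w,\theta)=\frac w\theta+\sum_{s,i}\max_{e\in\mathbb{Z}}\Bigl(\mu(s)p_ie-\frac{2^e}\theta\Bigr).
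\]
By (\ref{eq:phi}) and (\ref{eq:eigen}),
\begin{equation}\label{eq:dual}
\varphi(w)-\LH{m}\le G(w,\theta)\qquad(w\in\Lambda_m,\ \theta>0).
\end{equation}
Comparing consecutive values of $e$ shows that, for $a>0$,
\begin{equation}\label{eq:argmax}
e\text{ maximizes }ae-2^e\text{ over }\mathbb{Z}\iff2^{e-1}\le a\le2^e .
\end{equation}

\begin{lemma}\label{lem:round}
For every $w>0$, there are $\theta>0$ and $w_s\in\Lambda_m$, $s\in\cS$, such that
\[
w_s\le2\theta\mu(s),\qquad\sum_sw_s\le w-8q\theta,\qquad G(w,\theta)\le\sum_s\mu(s)\varphi(w_s)+9q .
\]
\end{lemma}
\begin{pf}{Lemma \ref{lem:round}}
Put $e^-_{s,i}=\lceil\log(\theta\mu(s)p_i)\rceil$ and $e^+_{s,i}=\lfloor\log(\theta\mu(s)p_i)\rfloor+1$. By (\ref{eq:argmax}), both attain the maximum in the definition of $G$. Let $w_s^\pm=\sum_i2^{e^\pm_{s,i}}$. Since $\bp\in\Delta$, the $m$ exponents in each of these sums differ by at most $1$. Hence $w_s^\pm\in\Lambda_m$. Also
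\[
\theta\mu(s)\le w_s^-\le w_s^+\le2\theta\mu(s).
\]
As a function of $\theta$, the quantity $\sum_sw_s^-+8q\theta$ increases from $0$ to $\infty$. It is left-continuous, and its right limit is $\sum_sw_s^++8q\theta$. So we can choose $\theta$ with
\[
\sum_sw_s^-\le w-8q\theta\le\sum_sw_s^+ .
\]
Change $w_s^-$ to $w_s^+$ one symbol at a time. Each change adds at most $\theta\mu(s)\le q\theta$. At some stage, the chosen values $w_s$ therefore satisfy $w-9q\theta\le\sum_sw_s\le w-8q\theta$. With the corresponding exponents $e_{s,i}$,
\[
G(w,\theta)=\sum_{s,i}\mu(s)p_ie_{s,i}+\frac{w-\sum_sw_s}\theta\le\sum_s\mu(s)\varphi(w_s)+9q .
\]
\end{pf}

\begin{pf}{Theorem \ref{thm:tight}}
The lower bound is Theorem~\ref{thm:main}. For the upper bound, we build one table for each $n\in\{m+1,\ldots,2m\}$. Apply Lemma~\ref{lem:round} with $w=n$. Write $w_s=n_s2^{-l_s}$ with $n_s\in\{m+1,\ldots,2m\}$. Since $w_s\le2m$, we have $l_s\ge0$. Put $b_s=2^{k-l_s}$, so that $b_s/2<w_s\le b_s$.

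We place disjoint intervals of lengths $w_s$ in $[0,n)$, each starting at a multiple of $b_s$. Treat the symbols in non-increasing order of $b_s$. When $s$ is reached, divide $[0,\infty)$ into cells of length $b=b_s$. Let $A$ consist of $s$ and the symbols already treated. Each $s'\in A$ has
\[
\mu(s')\ge w_{s'}/(2\theta)>b/(4\theta).
\]
By (\ref{eq:q}), the number of symbols of probability at least $a$ is at most $\sum_{j\ge0}q/(2^ja)=2q/a$. Hence $|A|\le8q\theta/b$.

Every earlier interval starts at a cell boundary. Thus the number of cells met by the earlier intervals, plus one, is at most
\[
\sum_{s'\in A}\Bigl\lceil\frac{w_{s'}}b\Bigr\rceil\le\frac{n-8q\theta}b+|A|\le\frac nb .
\]
So one of the $\lfloor n/b\rfloor$ cells inside $[0,n)$ is untouched, say $[cb,(c+1)b)$. Place the interval of $s$ at its left end. Let $f_n(s)$ be the $l_s$-bit representation of $c$, and put $\tau_n(s)=n_s$.

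After scaling by $2^{-k}$, Lemma~\ref{lem:interval} shows that the resulting code-tuple $F$ is extendable and $k$-bit delay decodable. By (\ref{eq:dual}) and Lemma~\ref{lem:round},
\[
L_n(F)\le\LH{m}+9q+\sum_{n'}Q_{n,n'}(F)\varphi(n')-\varphi(n).
\]
Average over a stationary distribution and apply Lemma~\ref{lem:restrict}.
\end{pf}

As an application, we obtain the limiting optimal redundancy for Zipf's law, for every delay.

\begin{corollary}\label{cor:zipf}
Fix $k$. Put $m=2^{k-1}$ and $\gamma_j=\log\frac{m+j+1}{m+j}$ for $j\in[m]$. If $\cS=\{1,\ldots,\sigma\}$ and $\mu(s)$ is proportional to $1/s$, then
\[
\lim_{\sigma\to\infty}\bigl(\Ld-H(\mu)\bigr)=H(\gamma_0,\ldots,\gamma_{m-1})-\log(m\ln2)-\frac12 .
\]
For $k=1,2,3$, the limit is approximately $0.0288$, $0.0078$ and $0.0020$.
\end{corollary}
\begin{pf}{Corollary \ref{cor:zipf}}
Uniformly for $0\le x<y\le1$ and real $d\ge0$, the sum of $1/s$ over $2^{d+x}\le s<2^{d+y}$ is $(y-x)\ln2+O(2^{-d})$. Hence $q\to0$, and under $\mu$ the fractional part of $\log s+c$ tends to the uniform distribution, uniformly in $c\in\mathbb{R}$. Since $\int_0^1(u-2^u)\,du=1/2-1/\ln2$, it follows that
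\[
G(w,\theta)=\frac w\theta+\log\theta-H(\mu)-H(\bp)+\frac12-\frac1{\ln2}+o(1)
\]
uniformly in $\theta$. The main term is least at $\theta=w\ln2$. By (\ref{eq:dual}) and Lemmas~\ref{lem:key} and \ref{lem:round}, $\inf_\theta G(w,\theta)$ is within $9q$ of $\varphi(w)-\LH{m}$ for $w\in\Lambda_m$. Thus
\begin{equation}\label{eq:zipf}
\varphi(w)-\LH{m}=\log(w\ln2)-H(\mu)-H(\bp)+\tfrac12+o(1).
\end{equation}

For $j\in[m]$, take $e_i=1$ for $i<j$ and $e_i=0$ for $i\ge j$. Then $\sum_i2^{e_i}=m+j$, and each $e_i$ maximizes $(p_i/p_j)e-2^e$ by (\ref{eq:argmax}). Hence $\varphi(m+j)=p_0+\cdots+p_{j-1}$. By (\ref{eq:double}), this also holds for $j=m$. Taking consecutive differences in (\ref{eq:zipf}) gives $p_j\to\gamma_j$. Now put $w=m$ in (\ref{eq:zipf}) and use Theorem~\ref{thm:tight}.
\end{pf}

\subsection{No Fixed Delay Matches Two Tables}

Theorem~\ref{thm:main} exchanges delay for tables. The next theorem shows that there is no exchange in the opposite direction that works for all sources.

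\begin{theorem}\label{thm:sep}
Fix $k$, and let $\mu$ be uniform on $\sigma=2^t+1$ symbols. As $t\to\infty$,
\[
\LH{2}\le t+\frac{12}{7\sigma},\qquad\Ld\ge t+\frac2\sigma-O(\sigma^{-2}),
\]
where the implied constant depends only on $k$. In particular, $\LH{2}<\Ld$ for all large $t$.
\end{theorem}
\begin{pf}{Theorem \ref{thm:sep}}
Assume $t\ge2k$. We apply Lemma~\ref{lem:key} twice with $m=2$. For $w=4$, give four symbols the value $3\cdot2^{-t}$ and the others $4\cdot2^{-t}$. For $w=3$, give three symbols the value $2\cdot2^{-t}$ and the others $3\cdot2^{-t}$. This yields
\[
\LH{2}\le t+\frac4\sigma\bigl(\varphi(4)-\varphi(3)\bigr),\qquad\LH{2}\le t+\frac3\sigma\bigl(\varphi(3)-\varphi(2)\bigr).
\]
Averaging with weights $3/7$ and $4/7$ proves the first bound.

For the second, let $F$ be regular, extendable and $k$-bit delay decodable. We may assume $L(F)\le t+2/\sigma$. With the notation of Lemma~\ref{lem:kraft}, put $w_{i,s}=2^{-|f_i(s)|}n_{\tau_i(s)}$. Call table $i$ \emph{non-dyadic} if $n_i$ is not a power of two, and let $\delta$ be the stationary probability of these tables.

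We first show that $\delta=O(1/\sigma)$. Let $i$ be non-dyadic, and call $s$ \emph{exact} if $w_{i,s}=2^{-t}n_i$. The set $U_i$ is a union of $n_i2^{t-2k}$ dyadic intervals of length $2^{k-t}$. An exact symbol has $|f_i(s)|\ge t-k$. Hence its set $f_i(s)U_{\tau_i(s)}$, of measure $n_i2^{-t-k}$, lies within one of these intervals. Since $n_i$ does not divide $4^k$, each interval holds at most $\lfloor4^k/n_i\rfloor\le(4^k-1)/n_i$ such sets. There are therefore at most $(1-4^{-k})2^t$ exact symbols.

Put $\rho_{i,s}=\sigma w_{i,s}/n_i$. The number $2^tw_{i,s}/n_i$ has the form $2^en'/n$ with integers $e$ and $1\le n,n'\le2^k$, and such numbers do not accumulate at $1$. Since $\sigma/2^t\to1$, there is $c_k>0$ such that, for all large $t$, every inexact symbol has $\rho_{i,s}-1-\ln\rho_{i,s}\ge c_k$. This expression is non-negative for all $i$ and $s$. By (\ref{eq:kraft}) and stationarity,
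\[
4^{-k}c_k\delta\le\sum_{i,s}\frac{\pi_i(F)}\sigma(\rho_{i,s}-1-\ln\rho_{i,s})\le\bigl(L(F)-\log\sigma\bigr)\ln2\le\frac2\sigma .
\]

Next, let $\psi$ be the piecewise linear function that interpolates $\log$ at the powers of two. It is concave, and $\psi(2w)=\psi(w)+1$. Its left derivative at $n_i$ is $y_i/n_i$, where $y_i=2$ if $n_i$ is a power of two and $1<y_i<2$ otherwise. Hence
\[
\psi(2^tw_{i,s})\le\psi(n_i)+y_i\bigl(2^tw_{i,s}/n_i-1\bigr).
\]
Averaging over $s$ and using (\ref{eq:kraft}) gives
\[
t-L_i(F)+\sum_jQ_{i,j}(F)\psi(n_j)\le\psi(n_i)-y_i/\sigma .
\]
Averaging over $i$, we obtain $L(F)\ge t+(2-\delta)/\sigma$, as required.
\end{pf}

\section{Conclusion}

We introduced Huffman code-tuples, which are obtained by stopping Huffman's algorithm at $m$ trees and requiring the root weights to be the stationary distribution. For every i.i.d.\ source on a finite alphabet, $m=2^{k-1}$ tables with backward decoding are at least as good as $k$ bits of delay with any finite number of tables. No smaller $m$ works for all sources. The optimality of Huffman codes under $1$-bit delay is the case $m=1$. The same potential gives the comparison with arithmetic codes and standard tANS, and the same forest gives the exact worst-case redundancy $1/m$.

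We have not shown that a Huffman code-tuple is optimal among all lossless code-tuples with $m$ tables for each individual source. It also remains open whether the dependence on $1/\mu_{\min}$ in Theorem~\ref{thm:alg} can be removed.

\section*{Appendix A}
\subsection*{Proof of Theorem \ref{thm:alg}}

We write $\|\cdot\|$ for the $\ell_1$ norm and $E$ for the identity matrix. A \emph{run} $\omega$ specifies which nodes are merged at each step and how the final trees are numbered. Let $\Delta_\omega$ be the set of $\bp\in\Delta$ for which $\omega$ is a valid execution on $\mu\otimes\bp$, with the roots in non-increasing order.

The set $\Delta_\omega$ is a closed polytope with a description of polynomial size. On it, $\Psi(\bp)=\bp Q_\omega$, where $Q_\omega$ is the transition matrix read from the forest. Finitely many such polytopes cover $\Delta$, and stochastic matrices do not increase $\ell_1$ distances. Subdividing a line segment therefore gives
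\begin{equation}\label{eq:nonexp}
\|\Psi(\bp)-\Psi(\bp')\|\le\|\bp-\bp'\|\qquad(\bp,\bp'\in\Delta).
\end{equation}

\begin{lemma}\label{lem:error}
Let $K=\lceil6m^3/\mu_{\min}\rceil$. For every $\bp\in\Delta$, some fixed point $\bp^*$ of $\Psi$ satisfies $\|\bp-\bp^*\|\le K\|\Psi(\bp)-\bp\|$.
\end{lemma}
\begin{pf}{Lemma \ref{lem:error}}
By (\ref{eq:nonexp}) and the convexity of $\Delta$, Picard iteration gives a solution $\bp(t)\in\Delta$, $t\ge0$, of
\[
\bp(t)=\exp(-t)\,\bp+\int_0^t\exp(v-t)\,\Psi(\bp(v))\,dv .
\]
Its derivative $\br(t)=\Psi(\bp(t))-\bp(t)$ is Lipschitz. Put $u_i=r_i/p_i$ and $\chi=\sum_ip_iu_i^2$, all evaluated at time $t$. Since $p_i\ge1/(2m)$, the function $\chi$ is Lipschitz too.

Let $\br$ be differentiable at $t$. Some $\Delta_\omega$ contains $\bp(t')$ for a sequence of times $t'\ne t$ tending to $t$, and hence contains $\bp(t)$. With $Q=Q_\omega$, we get $\dot{\bp}=\br=\bp(Q-E)$ and $\dot{\br}=\br(Q-E)$ at time $t$. Therefore
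\begin{align*}
\dot\chi=\sum_j\bigl(2u_j\dot r_j-u_j^2\dot p_j\bigr)
&=\sum_{i,j}p_iQ_{i,j}(2u_iu_j-u_j^2)-\sum_ip_iu_i^2\\
&=-\sum_{i,j}p_iQ_{i,j}(u_i-u_j)^2 .
\end{align*}

Join $i$ and $j$ by an edge if $Q_{i,j}>0$ or $Q_{j,i}>0$. Each edge contributes at least $\frac{\mu_{\min}}{2m}(u_i-u_j)^2$ to $-\dot\chi$. The vector $\br=\bp(Q-E)$ sums to zero on each connected component. So every $i$ is joined by a path of fewer than $m$ edges to some $j$ with $u_iu_j\le0$. By the Cauchy--Schwarz inequality along this path,
\[
u_i^2\le(u_i-u_j)^2\le-\frac{2m^2}{\mu_{\min}}\dot\chi .
\]
Thus $\dot\chi\le-\mu_{\min}\chi/(2m^2)$ almost everywhere. Since $\|\br\|\le\sqrt\chi$ and $\chi(0)\le2m\|\br(0)\|^2$, we obtain
\[
\int_0^\infty\|\br(t)\|\,dt\le\frac{4m^2\sqrt{2m}}{\mu_{\min}}\|\br(0)\|\le K\|\br(0)\| .
\]
Hence $\bp(t)$ converges to a point within this distance of $\bp$. The limit is a fixed point because $\br(t)\to0$.
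\end{pf}

\begin{pf}{Theorem \ref{thm:alg}}
Call $\|\Psi(\bp)-\bp\|$ the \emph{residual} of $\bp$. Let $\bp^{(0)}\in\Delta$ have residual $\delta$, and take $\bp^*$ from Lemma~\ref{lem:error}. With $\eta=1/(8K)$, iterate
\[
\bp^{(t+1)}=(1-\eta)\Psi(\bp^{(t)})+\eta\,\bp^{(0)} .
\]
By (\ref{eq:nonexp}) and induction, $\|\bp^{(t)}-\bp^*\|\le K\delta$ and $\|\bp^{(t+1)}-\bp^{(t)}\|\le(1-\eta)^t\delta$. The residual of $\bp^{(t)}$ is therefore at most
\[
\|\bp^{(t+1)}-\bp^{(t)}\|+\eta\|\Psi(\bp^{(t)})-\bp^{(0)}\|\le(1-\eta)^t\delta+2\eta K\delta .
\]
For $t=16K$, this is at most $\delta/2$. Start from the uniform vector, and restart from the current vector every $16K$ steps. The residual falls below $2^{-D}$ after $O(KD)$ runs of Huffman's algorithm. Each step multiplies the common denominator by at most $8K$ times that of $\mu$, so the bit lengths stay polynomial in $K$, $D$ and the input length.

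For each run $\omega$ with $\Delta_\omega\ne\emptyset$, the minimum of $\|\bp Q_\omega-\bp\|$ over $\Delta_\omega$ is the value of a linear program of polynomial size. By the standard size bound for linear programs \cite{Schrijver}, this value is either $0$ or at least $2^{-D}$. Here $D$ is polynomial in $m$ and the bit length of $\mu$, and does not depend on $\omega$.

Compute a vector with residual below $2^{-D}$, and let $\omega$ be a run that is valid for it. The linear program for $\omega$ then has value $0$. Solving it in polynomial time \cite{Schrijver} gives an exact fixed point, and $\omega$ gives its forest.
\end{pf}

\section*{Appendix B}
\subsection*{List of Notations}

\begin{tabular}{lp{11cm}}
$I(\bb)$, $\bb A$ & the dyadic interval of $\bb$ and the copy of $A$ inside it (Section 2)\\
$L_i(F)$, $L(F)$ & average codeword lengths (Definition \ref{def:tuple})\\
$\Ld$ & the optimal average length under $k$-bit delay (after Definition \ref{def:dec})\\
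$n_i$, $U_i$ & the number of $k$-bit output prefixes of table $i$ and the union of their intervals (Lemma \ref{lem:kraft})\\
$\Phi(W)$, $C(W)$ & the root weights and the cost of the forest (Subsection \ref{sub:huff})\\
$\Delta$, $\Psi$ & the domain and the map of the fixed-point problem (Subsection \ref{sub:huff})\\
$\LH{m}$ & the average length of a Huffman code-tuple (Definition \ref{def:huff})\\
$\varphi_W$, $\varphi$ & the function (\ref{eq:phi}) and its instance at the fixed point\\
$\Lambda_m$ & the set (\ref{eq:Lambda})\\
$q$ & the concentration (\ref{eq:q}) of the source\\
\end{tabular}

\end{document}
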